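# Telling Two Distributions Apart: the Narrowest Threshold Window of a Symmetric Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $s$ samples from each of two distributions, and $s$ more from one of them, we must identify the source of the last sample. Even-Dar and Sandler determined the number of samples needed, up to polylogarithmic factors, for certain classes of pairs closed under relabeling of the domain. We ask how close such upper and lower bounds can ever be. For every class closed under relabeling, and every domain size, we show that lowering the optimal error by a constant takes at least $s^{5/6}/\mathrm{polylog}(s)$ additional samples. For each large $s$ we construct such a class whose error falls from $1/2-o(1)$ to $s^{-2}$ within $O(s^{5/6}\log s)$ samples. If no probability exceeds $1/s$, the lower bound improves to $s/\mathrm{polylog}(s)$.

## 1 Introduction

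A sample complexity bound says that a task is impossible with a certain amount of data and possible with somewhat more. Between the two amounts lies a window in which the optimal error falls, and no analysis can make the bounds closer than the width of that window. We study the width for a basic task of distribution testing [2]. Black boxes produce samples from $P$, from $Q$, and from a distribution $T$ equal to one of them. If $s$ samples leave us unsure about $T$, how few additional samples could settle the question?

**Our Contribution.** Even-Dar and Sandler [1] gave an algorithm with error $O(1/s^2)$ that uses $\|P+Q\|_2/\|P-Q\|_2^2$ samples, up to polylogarithmic factors. Under an $L_3$ condition, they gave a matching constant-error lower bound for the class of all relabelings of a weakly disjoint pair. Both results assume that no probability exceeds $1/s$. Later work treats competitive, minimax and instance-dependent versions of this task and of closeness testing [3–7]. Those bounds hold up to constant or larger factors, so they do not limit how narrow the window can be.

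We determine, up to polylogarithmic factors, the narrowest window of a class closed under relabeling. In the regime of [1], the two bounds can never agree to better than a factor $1+1/\mathrm{polylog}(s)$. Incorporating high-frequency elements, the first open direction of [1], changes the answer: a factor $1+\tilde O(s^{-1/6})$ is attained by some classes, and the exponent $1/6$ cannot be improved.

The closest earlier work is on sample amplification, by Axelrod, Garg, Sharan and Valiant [8], continued with Han in [9]. From $s$ samples on a domain of size $n$, one can forge on the order of $s/\sqrt n$ more, and this is optimal. That bounds the window from below, but says nothing when $n\gg s^2$. We forge only the *fingerprint*, which is what remains of a sample when the labels are erased, and obtain a bound independent of $n$. We know of no earlier such bound.

Several ingredients are borrowed.

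- We treat rare elements by the Good–Turing rule [10].
- The role of $s^{1/3}$ distinguishable probability levels, and their use as labels, come from Acharya et al. [3].
- Our local polynomial approximation is in the spirit of [11], and our doubly centered sums resemble those of Han and Niles-Weed [12].
- The example uses random coding and soft covering [13]. Its width is the familiar dispersion term of channel coding [14].

**Paper Overview.** Sections 2 and 3 give the problem and the results. Section 4 collects tools, and Section 5 analyzes the forging algorithm. Section 6 proves the lower bound on the window and constructs the matching class.

## 2 Problem Formulation

Let $\mathcal P$ be a class of pairs of distinct distributions on $[n]$.

**Problem 1 (Distinguishability [1]).** An unknown pair $(P,Q)\in\mathcal P$ and an unknown $T\in\{P,Q\}$ are fixed. Given $s$ independent samples from each of $P$, $Q$ and $T$, decide whether $T=P$ or $T=Q$.

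Let $\mathrm{err}(s)$ be the smallest worst-case error probability of an algorithm for this problem. The algorithm may depend on $\mathcal P$ and $s$. The class is *symmetric* if it contains $(\pi P,\pi Q)$ whenever it contains $(P,Q)$, for every permutation $\pi$ of $[n]$. The classes in both theorems of [1] are symmetric.

**Problem 2 (Window).** How small can $m$ be if $\mathrm{err}(s)-\mathrm{err}(s+m)$ is at least a positive constant?

Without symmetry the answer is $m=1$, by Shamir's secret sharing [15]. The proof is in Appendix A.

**Lemma 1.** For all $s\ge2$ and $\delta>0$, some class has $\mathrm{err}(s-1)\ge1/2-\delta$ and $\mathrm{err}(s)\le\delta$.

## 3 Results

Throughout, $s$ is sufficiently large and $B=\lceil C_0\ln s\rceil$ for a large absolute constant $C_0$. The letters $c,C$ denote positive absolute constants that may change from line to line. For $\Lambda\ge1$ put
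$$\kappa=\min\{\Lambda^{1/4},\,s^{1/6}\}.$$

We record samples from $r\le3$ distributions as an $n\times r$ array of counts $W$, with rows $W_x$ and total $|W|$. Its *fingerprint* lists, for each vector $\sigma$, the number $\Phi_\sigma$ of rows equal to $\sigma$. We write $W\sim\mathrm{Poi}(\lambda)$ if the entries are independent Poisson variables with means $\lambda_{xj}$.

**Definition 1.** The array $\lambda$ is *admissible* if, for all $x,j,j'$,
$$\sum_y\lambda_{yj}\le3s,\qquad \lambda_{xj}\le3\Lambda,\qquad \big|\sqrt{\lambda_{xj}}-\sqrt{\lambda_{xj'}}\big|\le16\sqrt B .$$

**Theorem 1.** Let $\eta\ge0$ and let $e^\eta\lambda$ be admissible. Given only $s$, $\eta$ and $W\sim\mathrm{Poi}(\lambda)$, Algorithm 1 outputs an array whose fingerprint is within total variation distance $\eta\kappa B^C$ of the fingerprint of $\mathrm{Poi}(e^\eta\lambda)$.

For $r=1$ and $\Lambda=s$, admissibility only bounds the sample size. Thus the fingerprint of $s$ samples from an arbitrary distribution can be extended by $s^{5/6}/\mathrm{polylog}(s)$ samples. The case $r=3$ gives our lower bound.

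**Theorem 2.** Let $\mathcal P$ be a symmetric class in which no probability exceeds $\Lambda/s$. For $0\le m\le s$,
$$\mathrm{err}(s)-\mathrm{err}(s+m)\le\frac{m+\sqrt s}{s}\,\kappa\,(\ln s)^C .$$

The choice $\Lambda=s$ imposes no restriction, and shows that a constant drop requires $m\ge s^{5/6}/\mathrm{polylog}(s)$. The choice $\Lambda=1$ covers the regime of [1] and gives $m\ge s/\mathrm{polylog}(s)$. The next theorem shows that $\kappa$ is the right parameter.

**Theorem 3.** Let $(\ln s)^{10}\le\Lambda\le s^{2/3}$ and $m=\lceil Cs\Lambda^{-1/4}\ln s\rceil$. There is a symmetric class, depending on $s$ and $\Lambda$, in which no probability exceeds $3\Lambda/s$ and
$$\mathrm{err}(s-m)\ge\tfrac12-C\Lambda^{-1/4}(\ln s)^{3/2},\qquad \mathrm{err}(s+m)\le s^{-2}.$$

For $\Lambda=s^{2/3}$, the entire transition takes $O(s^{5/6}\log s)$ samples.

## 4 Preliminaries

A quantity is *negligible* if its absolute value is at most $s^Ce^{-cB}$, with $c,C$ independent of $C_0$. We choose $C_0$ last, so that all negligible quantities are below $s^{-3}$. Lemmas 2–4 are proved in Appendix B.

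### 4.1 Poisson and Bernoulli variables

Call $W$ *typical* if $|W|\le20s$ and $|\sqrt{W_{xj}}-\sqrt{\lambda_{xj}}|\le\sqrt B$ for all $x,j$.

**Lemma 2.** If each column of $\lambda$ sums to at most $3s$, then $W\sim\mathrm{Poi}(\lambda)$ is typical except with negligible probability.

**Lemma 3.** Let $N$ be a sum of independent Bernoulli variables with means $q_x\le1-1/a$. For every $g:\mathbb Z\to[0,1]$,
$$\big|\mathrm E\big[N\,(g(N+1)-2g(N)+g(N-1))\big]\big|\le Ca .$$

### 4.2 Poisson weights on small boxes

Define breakpoints by $b_0=B^7$ and $b_{i+1}=b_i+\lfloor\sqrt{b_i/B}\rfloor$. Let $\theta_i$ equal $1$ at $b_i$ and $0$ at the other breakpoints, be linear between consecutive breakpoints, and be constant on $[0,b_0]$. Then $\sum_{i\ge0}\theta_i=1$.

A *box* of index $i\ge1$ is a product $\Gamma$ of $r$ integer intervals. The first is $(b_{i-1},b_{i+1}]$. Each of the others is a single point of $[0,b_0]$ or an interval $(b_{l-1},b_l]$. Distinct boxes whose indices have the same parity are disjoint.

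Let $\mathbf e=(1,0,\dots,0)$. For a function $\alpha$ on $\Gamma$ define
$$(L\alpha)(w)=\varphi(w-\mathbf e)-\varphi(w),\qquad \varphi(w)=\theta_i(w_1)\big[(w_1+1)\alpha(w+\mathbf e)-w_1\alpha(w)\big],$$
where $\varphi(w)=0$ unless $b_{i-1}<w_1<b_{i+1}$. The function $L\alpha$ sums to zero over $\Gamma$.

Let $\alpha_x$ be the law of $W_x$ conditioned on $W_x\in\Gamma$. For $\alpha=\alpha_x$, the bracket equals $(\lambda_{x1}-w_1)\alpha_x(w)$. Summation by parts gives, for every function $G$,
$$\sum_{w\in\Gamma}\alpha_x(w)\theta_i(w_1)(\lambda_{x1}-w_1)\big[G(w+\mathbf e)-G(w)\big]=\sum_{w\in\Gamma}(L\alpha_x)(w)\,G(w).\tag{1}$$

Let $\Pi$ be the orthogonal projection, for counting measure on $\Gamma$, onto polynomials of degree at most $B$ in each variable. With $\delta_{w'}$ the indicator of $w'$, put
$$k(\cdot,w')=\Pi\delta_{w'}+B^{-2}L\Pi\delta_{w'},\qquad \mu_x=\sum_{w'\in\Gamma}k(\cdot,w')\,\alpha_x(w').$$
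The kernel $k$ does not depend on $\lambda$. Say that $x$ is *near* $\Gamma$ if some $w\in\Gamma$ has $|\sqrt{w_j}-\sqrt{\lambda_{xj}}|\le\sqrt B$ for all $j$.

**Lemma 4.** We have $\sum_wk(w,w')=1$ and $|k|\le CB^9/|\Gamma|$. If $\lambda$ is admissible and $x$ is near $\Gamma$, then pointwise on $\Gamma$:

1. $\alpha_x$ and $\mu_x$ lie between $c/|\Gamma|$ and $C/|\Gamma|$;
2. $|L\alpha_x|\le CB/|\Gamma|$;
3. $B^2(\mu_x-\alpha_x)-L\alpha_x$ is negligible.

### 4.3 Perturbations that cancel

Call a function of two independent variables *doubly centered* if averaging over either variable gives zero. Such functions attached to different unordered pairs from an independent family are orthogonal.

Perturbing $N$ independent variables can change an expectation at a rate of order $\sqrt N$. The next lemma reduces this to $O(1)$ when the perturbations sum to zero and the function is symmetric.

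**Lemma 5.** Let $W_1,\dots,W_N$ be independent, with laws $\alpha_x$ on $\Gamma$ satisfying $c\le|\Gamma|\alpha_x\le C$. Let $\beta_x$ be functions on $\Gamma$ with $|\beta_x|\le C/|\Gamma|$, $\sum_w\beta_x(w)=0$ for each $x$, and $\sum_x\beta_x=0$. There is a function $S(W_1,\dots,W_N)$ with $\mathrm ES=0$ and $\mathrm ES^2=O(1)$ such that every symmetric $F$ satisfies
$$\mathrm E\Big[F\sum_x\frac{\beta_x}{\alpha_x}(W_x)\Big]=\mathrm E[FS].$$

*Proof.* Exchanging arguments $x$ and $y$ of $F$ gives
$$\mathrm E\Big[F\,\frac{\beta_x}{\alpha_x}(W_x)\Big]=\mathrm E\Big[F\,\frac{\beta_x}{\alpha_y}(W_y)\,\frac{\alpha_y}{\alpha_x}(W_x)\Big].$$
This also holds for $y=x$. Average over $y$, sum over $x$, and subtract $\frac1N\sum_{x,y}\frac{\beta_x}{\alpha_y}(W_y)=0$ from the factor multiplying $F$. We obtain the identity with
$$S=\frac1N\sum_{x\ne y}\frac{\beta_x}{\alpha_y}(W_y)\Big(\frac{\alpha_y}{\alpha_x}(W_x)-1\Big).$$
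There are fewer than $N^2$ summands, each bounded and doubly centered. ∎

## 5 Algorithm and Analysis

A real new sample lands on $x$ at a rate proportional to the unknown intensity of $x$. For rare elements, we replace that intensity by its Good–Turing estimate. For frequent elements, we use the observed count. This spreads the counts too widely, and a third kind of move corrects the spread within each crowded box. Individual rows still evolve incorrectly, but their errors cancel in the fingerprint.

**Algorithm 1: Forging a larger fingerprint**

*Input:* an array $W$, the parameter $s$, and a time $\eta$.

*Output:* an array of the same shape.

*Description:* Run the following continuous-time Markov chain from $W$ for time $\eta$, stopping if $|W|>20s$. We list the moves for column 1. Every other column has the same moves, with its role exchanged with that of column 1.

1. *Low counts.* For each $\sigma\in\{0,\dots,2b_1\}^r$, at rate $\theta_0(\sigma_1)(\sigma_1+1)\Phi_{\sigma+\mathbf e}$, add $\mathbf e$ to a uniformly random row equal to $\sigma$, if there is one.
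2. *High counts.* Add $\mathbf e$ to each row $x$ at rate $(1-\theta_0(W_{x1}))W_{x1}$.
3. *Correction.* For each box $\Gamma$ containing $N\ge B^{20}$ rows, and each of these rows $x$, let
$$k_x=\frac1{N-1}\sum_{y\ne x:\,W_y\in\Gamma}k(\cdot,W_y).$$
If $k_x\ge0$, replace $W_x$ at rate $B^2$ by a draw from $k_x$.

The generator $\mathcal A$ of this chain is bounded and commutes with row permutations. Let $\mathcal A_1,\mathcal A_2,\mathcal A_3$ be the generators of the three moves for column 1, without the stopping rule.

Fix an admissible $\lambda$, let $W\sim\mathrm{Poi}(\lambda)$, and let $F\in[0,1]$ be a function of the fingerprint. Write $D_xF$ for the change in $F$ when $\mathbf e$ is added to row $x$. The effect of real samples in column 1 is
$$\sum_x\lambda_{x1}\mathrm E\,D_xF=T_1+T_2+T_3,\tag{2}$$
where
$$\begin{aligned}
T_1&=\mathrm E\sum_x\theta_0(W_{x1})\,\lambda_{x1}D_xF,\\
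T_2&=\mathrm E\sum_x(1-\theta_0(W_{x1}))\,W_{x1}D_xF,\\
T_3&=\mathrm E\sum_x\sum_{i\ge1}\theta_i(W_{x1})(\lambda_{x1}-W_{x1})D_xF .
\end{aligned}$$
By definition, $T_2=\mathrm E\mathcal A_2F$. These integrands and the functions $\mathcal A_lF$ are bounded by $B^C(s+|W|)$. By Lemma 2 and Cauchy–Schwarz, atypical arrays contribute negligibly to their expectations. In particular, the stopping rule has a negligible effect.

**Lemma 6.** $|\mathrm E\mathcal A_1F-T_1|\le B^C$.

*Proof.* In a typical array, a row with $W_{x1}<b_1$ has all entries at most $(\sqrt{b_1}+18\sqrt B)^2\le2b_1$. It therefore suffices to treat separately the at most $B^C$ vectors $\sigma\in\{0,\dots,2b_1\}^r$ with $\sigma_1<b_1$.

Condition on the set $A$ of rows lying in $\{\sigma,\sigma+\mathbf e\}$ and on the values of all other rows. The rows in $A$ equal $\sigma+\mathbf e$ independently, with probabilities
$$q_x=\frac{\lambda_{x1}}{\sigma_1+1+\lambda_{x1}}.$$
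We may assume $\lambda_{x1}\le2b_1$ on $A$, since otherwise $W$ is atypical.

By symmetry, $F=g(N)$ with $N=\Phi_{\sigma+\mathbf e}$. Extend $g$ by its endpoint values outside $[0,|A|]$. Since $\lambda_{x1}(1-q_x)=(\sigma_1+1)q_x$, the rows equal to $\sigma$ contribute
$$\theta_0(\sigma_1)(\sigma_1+1)\,\mathrm E[N(g(N)-g(N-1))]$$
to $T_1$. Move 1 contributes the same expression with $g(N+1)-g(N)$ as the difference. This includes the case $N=|A|$, when no row can move. By Lemma 3 with $a=1+2b_1$, the two contributions differ by $O(b_1^2)$. ∎

**Lemma 7.** $|\mathrm E\mathcal A_3F-T_3|\le\kappa B^C$.

*Proof.* Both quantities are sums over boxes. We treat even and odd indices separately, so that the boxes are disjoint. Condition on the box of each row and on the values of the rows lying in no box. The remaining rows are independent, with laws $\alpha_x$. We may assume that each is near its box, since otherwise $W$ is atypical. Expectations below are conditional.

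We claim that, up to negligible terms, an occupied box $\Gamma$ contributes $\mathrm E[FS_\Gamma]$ to the difference, where $S_\Gamma$ depends only on the rows in $\Gamma$ and
$$\mathrm ES_\Gamma=0,\qquad \mathrm ES_\Gamma^2\le CB^{22}.\tag{3}$$

Let $x,y$ range over the $N$ rows in $\Gamma$. By (1), the box contributes $\mathrm E[F\sum_x(L\alpha_x/\alpha_x)(W_x)]$ to $T_3$. If $N<B^{20}$, there is no correction. We then take $S_\Gamma=-\sum_x(L\alpha_x/\alpha_x)(W_x)$, and Lemma 4 gives (3).

Suppose $N\ge B^{20}$. Each $k_x(w)$ is an average of independent terms with means at least $c/|\Gamma|$ and absolute values at most $CB^9/|\Gamma|$. By Hoeffding's inequality, it is negative with probability at most $e^{-cB^2}$. Every row in a box has $\lambda_{x1}\ge1$, so there are at most $3s$ such rows and $s^C$ pairs $(x,w)$ overall. Dropping the requirement $k_x\ge0$ from the formula for $\mathcal A_3F$ therefore changes its expectation negligibly.

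The function $k_x$ does not depend on $W_x$. So the correction contributes
$$B^2\,\mathrm E\Big[F\sum_x\frac{k_x-\alpha_x}{\alpha_x}(W_x)\Big].$$
By part 3 of Lemma 4, subtracting the contribution to $T_3$ replaces $k_x-\alpha_x$ by $k_x-\mu_x$, up to a negligible error. Write
$$k_x-\mu_x=\frac1{N-1}\sum_{y\ne x}\big(k(\cdot,W_y)-\mu_y\big)+\beta_x,\qquad \beta_x=\frac1{N-1}\sum_{y\ne x}\mu_y-\mu_x .$$
The first part gives the factor
$$S'=\frac1{N-1}\sum_{x\ne y}\frac{k(W_x,W_y)-\mu_y(W_x)}{\alpha_x(W_x)} .$$
Each summand is $O(B^9)$. It is centered in $W_y$ by the definition of $\mu_y$, and in $W_x$ because $k(\cdot,w')$ and $\mu_y$ both sum to one. Hence $\mathrm ES'^2\le CB^{18}$. The $\beta_x$ satisfy the hypotheses of Lemma 5, which supplies a factor $S$ for the second part. Then $S_\Gamma=B^2(S'+S)$ satisfies (3).

The variables $S_\Gamma$ are independent and centered. If $K$ boxes are occupied, Cauchy–Schwarz gives
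$$\Big|\mathrm E\Big[F\sum_\Gamma S_\Gamma\Big]\Big|\le CB^{11}\sqrt K .$$

It remains to bound $K$. By admissibility, $\lfloor\sqrt{\lambda_{x1}}\rfloor$ determines every $\sqrt{\lambda_{xj}}$ to within $O(\sqrt B)$. Consecutive values of $\sqrt{b_i}$ differ by $\Theta(1/\sqrt B)$, and there are $b_0+1$ possible single-point sides. Thus each value of $\lfloor\sqrt{\lambda_{x1}}\rfloor$ accounts for at most $B^C$ boxes. The distinct values are integers of size at most $\sqrt{3\Lambda}$ whose squares sum to at most $3s$. There are $O(\min\{\sqrt\Lambda,s^{1/3}\})$ of them, so $K\le\kappa^2B^C$. ∎

**Proof of Theorem 1.** For $0\le t\le\eta$, let $\mathrm E_t$ denote expectation under $\mathrm{Poi}(e^t\lambda)$. All these intensity arrays are admissible. Given a function $F\in[0,1]$ of the fingerprint, set $F_t=e^{(\eta-t)\mathcal A}F$. This is again a function of the fingerprint with values in $[0,1]$. Differentiating the Poisson weights gives
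$$\frac{d}{dt}\mathrm E_tF_t=\sum_{x,j}e^t\lambda_{xj}\,\mathrm E_tD_{xj}F_t-\mathrm E_t\mathcal AF_t,$$
where $D_{xj}$ is the change on increasing entry $(x,j)$ by one. Apply (2) and Lemmas 6 and 7 to each column. The derivative has absolute value at most $\kappa B^C$, so
$$|\mathrm E_\eta F-\mathrm E_0e^{\eta\mathcal A}F|\le\eta\kappa B^C.$$
Taking the supremum over $F$ proves the theorem. ∎

## 6 Lower Bounds for Symmetric Classes

### 6.1 Every window is wide

**Proof of Theorem 2.** Put
$$s_0=s-\sqrt{sB},\qquad s_1=s+m+\sqrt{sB},\qquad \eta=\ln(s_1/s_0)\le C\,\frac{m+\sqrt{sB}}{s}.$$
Let $R$ be the array with columns $P,Q,T$.

Take an optimal algorithm for $s+m$ samples. Given an array of counts, permute its rows at random, list the samples of each column in random order, and run the algorithm on the first $s+m$ from each column. Answer "$Q$" if a column has too few samples. This rule depends only on the fingerprint. Since $\mathcal P$ is symmetric, its error on $\mathrm{Poi}(s_1R)$ is at most $\mathrm{err}(s+m)$ plus a negligible term.

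Now suppose we have only $s$ samples from each box. Except with negligible probability, they suffice to generate $W\sim\mathrm{Poi}(s_0R)$. Proceed as follows.

1. If some $x$ has $|\sqrt{W_{x1}}-\sqrt{W_{x2}}|>6\sqrt B$, answer according to which of these two roots is closer to $\sqrt{W_{x3}}$.
2. Otherwise, run Algorithm 1 for time $\eta$ and apply the rule above.

On a typical array, the root of the test count is within $2\sqrt B$ of the root of the correct training count. So step 1 is correct whenever it applies.

If some $x$ has $|\sqrt{s_0p_x}-\sqrt{s_0q_x}|>8\sqrt B$, step 1 applies to every typical array. Otherwise $s_1R$ is admissible, because $s_1\le\min\{3s,4s_0\}$. Theorem 1 then bounds the probability that step 2 is reached and errs by $\mathrm{err}(s+m)+\eta\kappa B^C$, plus a negligible term. ∎

### 6.2 A class that attains the bound

We now prove Theorem 3. The difference between $P$ and $Q$ will be easy to detect when its sign pattern is known, and nearly invisible otherwise. Their common part carries a codeword that identifies the pattern. The threshold is the point at which this codeword becomes decodable.

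Put $d=\lfloor\sqrt\Lambda/B\rfloor$, $\varepsilon=\sqrt{B/d}$, and $g_x=\Lambda(1+x/(4d))$ for $x\in[4d]$. Note that $d\gg B^2$. For $z\in[-1,1]^{2d}$, let $D_z$ give elements $2i-1$ and $2i$ the probabilities
$$\frac{g_{2i-1}+z_i\sqrt\Lambda}{s}\qquad\text{and}\qquad\frac{g_{2i}-z_i\sqrt\Lambda}{s}.$$
Their total is independent of $z$ and at most $8/B$. Spread the remaining mass evenly over $s$ further elements. For $u,v\in\{\pm1\}^d$, define
$$P_{uv}=D_{(u,\varepsilon v)},\qquad Q_{uv}=D_{(u,-\varepsilon v)}.$$
We call the first $2d$ elements the *key* and the next $2d$ the *message*.

Let $u,v$ be independent and uniform, and draw $\mathrm{Poi}(\rho s)$ samples from each box, where $1/2\le\rho\le2$. Let $f_u$ be the law of the key counts, which is the same under both hypotheses, and let $\bar f$ be its average over $u$. Put
$$\iota=\ln(f_u/\bar f),\qquad I(\rho)=\mathrm E\,\iota .$$
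Under a fixed hypothesis, let $h_v$ be the law of the message counts and $\bar h$ its average over $v$. Let $h_0$ be their law when $\varepsilon$ is replaced by zero. It does not depend on the hypothesis.

**Lemma 8.**

1. $|\iota-I(\rho)|\le C\sqrt{Bd}$, except with negligible probability.
2. $I(\rho+\eta)-I(\rho)\ge c\eta d$ for $1/2\le\rho\le\rho+\eta\le2$.
3. $\ln(h_v/\bar h)\le CB$, except with negligible probability.
4. $d_{TV}(\bar h,h_0)\le CB/\sqrt d$.

*Proof.* The variable $\iota$ is a sum of $d$ independent terms $\iota_i$ with $\iota_i\le\ln2$ and $\mathrm Ee^{-\iota_i}=1$. Thus $\mathrm Ee^{|\iota_i|}\le3$, and Bernstein's inequality gives part 1.

For part 2, split the counts into an old portion at rate $\rho$ and a new portion at rate $\eta$. Their sums are sufficient for $u$. Hence $I(\rho+\eta)-I(\rho)$ is the sum of the conditional mutual informations $I(u_i;\text{new}_i\mid\text{old}_i)$.

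Let $a$ be the posterior probability of $u_i=1$ given the old counts, and let $\nu_\pm$ be the two laws of the new counts. Write $H^2(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$. Relative entropy dominates $H^2$. With $\nu=a\nu_++(1-a)\nu_-$, the information given the old counts is therefore at least
$$aH^2(\nu_+,\nu)+(1-a)H^2(\nu_-,\nu)\ge a(1-a)H^2(\nu_+,\nu_-).$$
The affinity $\sum\sqrt{\nu\nu'}$ of Poisson laws with means $y,y'$ is $\exp(-(\sqrt y-\sqrt{y'})^2/2)$. It follows that $H^2(\nu_+,\nu_-)\ge c\eta$. It also follows that $\mathrm E\sqrt{a(1-a)}$, which is half the affinity of the two old laws, is at least $c$. Jensen's inequality now gives part 2.

A direct computation with the Poisson weights gives
$$\mathrm E_{h_0}\Big[\frac{h_vh_{v'}}{h_0^2}\Big]=\exp\Big(\varepsilon^2\sum_ia_iv_iv_i'\Big),\qquad 0<a_i\le C.$$
Taking $v'=v$ shows that $\mathrm E_{h_v}[h_v/h_0]\le e^{CB}$. Also $\mathrm E_{\bar h}[h_0/\bar h]=1$. Markov's inequality, applied to both ratios, gives part 3. Averaging over independent $v,v'$ gives
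$$\chi^2(\bar h\,\|\,h_0)=\prod_i\cosh(a_i\varepsilon^2)-1\le CB^2/d,$$
which implies part 4. ∎

**Proof of Theorem 3.** Let $M=\lceil e^{I(1)}\rceil$ and $\eta=C_1\sqrt{B/d}$, with $C_1$ a large constant. Choose $M$ independent uniform pairs $(u^a,v^a)$. We call this list the code, and we use a uniformly random index $a$.

*Below the threshold.* Take $\rho=1-\eta$ and fix a hypothesis. Let $Y=f_uh_v/(\bar f\bar h)$. By parts 1–3 of Lemma 8, $Y\le Me^{-B}$ except with negligible probability.

Split $Y$ into its parts above and below this value. When the counts are instead drawn from $\bar f\bar h$ independently of $(u,v)$, the upper part has negligible mean and the lower part has second moment at most $Me^{-B}$. Averaging over $M$ independent codewords divides the conditional variance of the lower part by $M$. So the expected total variation distance between
$$\frac1M\sum_af_{u^a}h_{v^a}\qquad\text{and}\qquad\bar f\bar h$$
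is negligible.

*Above the threshold.* Take $\rho=1+\eta$. Decode by looking for the unique index $a$ with $f_{u^a}/\bar f\ge Me^B$ at the observed key counts. By parts 1 and 2 of Lemma 8, the true index qualifies except with negligible probability. By Markov's inequality, each other index qualifies with probability at most $e^{-B}/M$. The expected decoding error is negligible.

*The class.* Fix a code for which the decoding error and the distances under both hypotheses are all negligible. By Markov's inequality, we can discard a negligible fraction of the indices so that every remaining index has negligible decoding error. This changes the two mixtures negligibly. Let $\mathcal P$ consist of all relabelings of the remaining pairs $(P_{u^av^a},Q_{u^av^a})$.

At rate $1-\eta$, choose a uniform remaining pair with its original labels. The last $s$ elements have the same law under all pairs and hypotheses. By part 4 of Lemma 8, the two hypotheses give laws within $CB/\sqrt d$ of each other. Every algorithm therefore has error at least $1/2-CB/\sqrt d$.

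At rate $1+\eta$, the expected counts of consecutive elements of $[4d]$ differ by at least $cB\sqrt\Lambda$. On a typical array, these counts deviate by $O(\sqrt{B\Lambda})$, and all other counts are $O(B)$. Sorting the counts from $P$ therefore recovers the labels of the key and the message. Decoding the key then reveals $P$ and $Q$. The likelihood ratio test on the sample from $T$ has error at most the affinity of its two laws, which is at most $e^{-cd\varepsilon^2}=e^{-cB}$.

Finally, $\eta=O(\Lambda^{-1/4}\ln s)$ and $\eta s\ge\sqrt{sB}$. For $m\ge2\eta s$, the events $\mathrm{Poi}((1-\eta)s)<s-m$ and $\mathrm{Poi}((1+\eta)s)>s+m$ have negligible probability. Both conclusions transfer to fixed sample sizes. Since $B/\sqrt d=O(\Lambda^{-1/4}(\ln s)^{3/2})$, the theorem follows. ∎

## 7 Conclusions and Open Directions

Among symmetric classes with probabilities at most $\Lambda/s$, the narrowest window has width $s/\min\{\Lambda^{1/4},s^{1/6}\}$, up to polylogarithmic factors. We have not optimized those factors.

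The class in Theorem 3 contains many pairs that are not relabelings of one another. For the relabelings of a single pair, Theorem 2 gives a window of at least $s/\mathrm{polylog}(s)$ when all probabilities are at most $\mathrm{polylog}(s)/s$. We expect the same for every single pair, but in general we have proved only $s^{5/6}/\mathrm{polylog}(s)$. Our extremal pairs are also not weakly disjoint, and we leave open whether a class of weakly disjoint pairs attains the exponent $5/6$.

## Appendix A: Classes Without Symmetry

**Proof of Lemma 1.** Let $q$ be a large prime. For distinct polynomials $f,g$ over $\mathbb F_q$ of degree at most $2s-2$, let $P$ and $Q$ be uniform on their graphs.

Choose $f,g$ independently and uniformly, and take $s-1$ samples per box. If the abscissas are distinct, the ordinates are independent and uniform under both hypotheses. Repeated abscissas and the event $f=g$ have probability tending to zero as $q\to\infty$. This gives the first bound.

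With $s$ samples per box, answer "$P$" exactly when the $2s$ points from $P$ and $T$ lie on a polynomial of degree at most $2s-2$. If $T=P$, this is correct. If $T=Q$ and the abscissas $x_i$ are distinct, an error requires
$$\sum_{i\text{ from }T}\frac{(g-f)(x_i)}{\prod_{j\ne i}(x_i-x_j)}=0,$$
where $j$ ranges over all $2s$ points. This rational function is nonzero, since it has a pole along $x_i=x_j$ for $i$ from $T$ and $j$ from $P$. Its degree is bounded in terms of $s$. By the Schwartz–Zippel lemma, it vanishes with probability tending to zero as $q\to\infty$, uniformly in $f\ne g$. ∎

## Appendix B: Proofs From Section 4

**Proof of Lemma 2.** For $N\sim\mathrm{Poi}(\mu)$, the Chernoff exponent at $y$ is $y\ln(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$. So each of the at most $9s$ entries with mean above $1$ violates its bound with probability at most $2e^{-B}$. For an entry with mean $\mu\le1$, a violation requires $N>B$, which has probability at most $\mu^B/B!\le\mu e^{-B}$. These means sum to at most $9s$. Finally, $|W|$ is Poisson with mean at most $9s$, so it exceeds $20s$ with probability at most $e^{-cs}$. ∎

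**Proof of Lemma 3.** A sum of independent Bernoulli variables with variance $v$ has characteristic function bounded in modulus by $e^{-v(1-\cos t)}$. By Fourier inversion, its largest atom is at most $C/\sqrt{1+v}$. Its law is log-concave, hence unimodal, so its first difference also has $L_1$ norm at most $C/\sqrt{1+v}$.

Let $v=\mathrm{Var}\,N$, and let $N_x$ be $N$ without its $x$th term. Split $N_x$ into two independent sums, each with variance at least $v/2-1/2$. The second difference of the law of $N_x$ is the convolution of their first differences. Its $L_1$ norm is therefore at most $C/(1+v)$.

Now use $\mathrm E[NG(N)]=\sum_xq_x\mathrm E\,G(N_x+1)$, with $G$ the second difference of $g$. The quantity in the lemma is at most $C\sum_xq_x/(1+v)$. This is at most $Ca$, since $v\ge\sum_xq_x/a$. ∎

**Proof of Lemma 4.** Both $\Pi$ and $\alpha_x$ factor over coordinates, and single-point sides are trivial. Consider another side, with $\ell$ points, one of which is $b$. Then $\ell=\Theta(\sqrt{b/B})$ and $\ell\ge B^3$.

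*The kernel.* Let $p$ have degree at most $B$, and let $M$ be the maximum of $|p|$ on the real interval spanned by the side. Markov's polynomial inequality states that $|p'|\le2B^2M/(\ell-1)$ there. Hence $|p|\ge M/2$ at no fewer than $\ell/(8B^2)$ points of the side, and
$$M^2\le\frac{32B^2}{\ell}\sum_wp(w)^2 .$$
If $p$ is the one-dimensional projection of $\delta_{w'}$, then $\sum_wp(w)^2=p(w')\le M$. So $M\le32B^2/\ell$. Multiplying over coordinates gives $|\Pi\delta_{w'}|\le CB^6/|\Gamma|$.

On the first side, Markov's inequality bounds the first and second differences of $wp(w)$ by $CB^2bM/\ell$ and $CB^4bM/\ell^2$. The function $\theta_i$ has slope $O(1/\ell)$ and vanishes at $b_{i\pm1}$. Thus $|Lp|\le CB^4bM/\ell^2\le CB^5M$, which gives $|k|\le CB^9/|\Gamma|$. The projection preserves sums because its range contains the constants, and every function in the range of $L$ sums to zero. So $k(\cdot,w')$ sums to one.

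*The Poisson weights.* Let $y$ be the intensity of $x$ in the coordinate under consideration. Nearness gives $|y-b|=O(\sqrt{Bb})=O(B\ell)$. Define $h(z)=y^z/z!$ for complex $z$ using the gamma function. On the disc $|z-b|\le4\ell$, Stirling's formula gives
$$h'(z)/h(z)=\ln y-\ln z+O(1/b)=O(1/\ell).$$
Thus $|h(z)/h(b)|$ lies between two positive constants on this disc. This proves the bounds on $\alpha_x$ in part 1.

For part 2, recall that $\varphi(w)=\theta_i(w_1)(\lambda_{x1}-w_1)\alpha_x(w)$. The three factors have sizes $O(1)$, $O(B\ell)$ and $O(1/|\Gamma|)$. A unit step changes them by $O(1/\ell)$, $1$ and $O(1/(\ell|\Gamma|))$. Hence $|L\alpha_x|\le CB/|\Gamma|$.

By Cauchy's estimates, the degree-$B$ Taylor polynomial of $h$ at $b$ approximates $h$ on the side to within $C4^{-B}h(b)$. So $\alpha_x$ is uniformly within $C4^{-B}/|\Gamma|$ of a function in the range of $\Pi$. On the supremum norm, $\Pi$ has norm $O(B^6)$ and $L$ has norm $O(s)$. Therefore
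$$\mu_x-\alpha_x-B^{-2}L\alpha_x=(\mathrm{Id}+B^{-2}L)(\Pi\alpha_x-\alpha_x)$$
is negligible, which proves part 3. Together with part 2 and $|\Gamma|\le s^2$, this gives the bounds on $\mu_x$ in part 1. ∎
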